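\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mom}[1]{\bigl\langle\!\bigl\langle #1\bigr\rangle\!\bigr\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}

\title{Row-Wise Outlier Detection against Adaptive Adversaries:\\
From a Quadratic to a Cubic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A detector sees each row of $A\in\R^{m\times n}$ only through one fixed linear
sketch of dimension $s$. It must keep every row of norm at most $1$ and flag every row of
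norm at least $1+\gamma$, where $\gamma\ge1$. If $A$ is fixed in advance, $s=O(\log m)$
suffices. We show that if each row may depend on the earlier decisions, the optimal
dimension is
\[
\min\Bigl\{\,n,\ \frac{\sqrt m}{\gamma}+m^{1/3}\Bigr\}
\]
up to factors polylogarithmic in $m\gamma$. Equivalently, the best $s$-dimensional linear
sketch estimates Euclidean norms within a factor $1+\gamma$ for
$\widetilde\Theta(s^2\min\{\gamma^2,s\})$ adaptive queries. At constant accuracy the known
limit is quadratic in $s$. A large norm gap therefore overcomes the quadratic barrier, and
the barrier behind it is cubic.

\medskip\noindent\textbf{Row-Wise Concentration under Feedback:}
A Gaussian sketch preserves adaptively chosen rows as long as the gradient of the
log-likelihood of the released answers has small \emph{operator} norm. The proof uses
integration by parts in place of differential privacy.

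\medskip\noindent\textbf{Outlier Detection Guarantee:}
A polynomial-time detector keeps this operator norm small. It stores a random sample of past
sketches and discounts the component of each new row in their span.

\medskip\noindent\textbf{Matching Attacks:}
Every sketch and every detector can be made to err on a constant fraction of
$O(\min\{\gamma^2s^2,\ s^3\log^3(2s\gamma)\})$ rows.
\end{abstract}

\section{Introduction}

Random projection gives a cheap way to remove corrupted rows before computing a low-rank
approximation. Tiruvan~\cite{Tir25} studies a matrix $A=B+N$ whose corrupted rows are longer
than its clean rows by a relative gap $\gamma$. His method projects the rows to $O(\log m)$
dimensions, thresholds the projected norms, and approximates what remains, and he proposes it
for streaming use. The analysis needs the rows to be independent of the projection. In a
stream this can fail: whoever supplies corrupted rows may see which ones were rejected, and
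may probe the detector with rows of intermediate norm. We ask how large the sketch must then
be, and how much protection the gap $\gamma$ provides.

Hardt and Woodruff~\cite{HW13} proved that every linear sketch for this gap problem can be
broken with a number of adaptive queries polynomial in $s$ and $\gamma$. Gribelyuk et
al.~\cite{GLWYZ25} transferred such attacks to integer inputs. The standard estimators fall
after about $s$ queries~\cite{BJWY20,CN20}. In the other direction, aggregating independent
sketches with differential privacy withstands $\widetilde\Omega(s^2)$
queries~\cite{HKMMS20}. Ahmadian, Cohen and Stemmer~\cite{ACS25} gave an attack with
$\widetilde O(s^2)$ queries under a weaker notion of failure. Cohen and
Stemmer~\cite{CS26} recently showed that $\widetilde O(s+\epsilon^2s^2)$ queries force
relative error $\Omega(\epsilon)$ for any $\epsilon\in(0,1]$, which settles the problem at
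constant accuracy. See~\cite{WZ26} for a survey.

The regime of~\cite{Tir25} is that of large $\gamma$. There, to our knowledge, no sketch was
known to survive $s^{2+\Omega(1)}$ unrestricted queries with a gap polynomial in $s$, and no
general attack was known whose length is polylogarithmic in $\gamma$. We obtain both, and
the bounds match (Theorem~\ref{thm:main}). The number of adaptive rows that dimension $s$
can support is
\[
\widetilde\Theta\bigl(s^2\min\{\gamma^2,\ s\}\bigr).
\]

Our defense does not rely on privacy composition, which charges every query to one scalar
budget. We track a matrix $Z$, the gradient with respect to the sketch of the log-likelihood
of everything released. Lemma~\ref{lem:conc} shows that the sketch stays accurate while
$\|Z\|\ll s$. Each noisy answer adds a random low-rank term to $Z$, so $\|Z\|$ reaches $s$
after $s^2$ queries only if these terms line up. The detector prevents this by projecting
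out a sparse random sample of past queries. The sampled residuals are orthogonal, which
forces \emph{all} residuals to be well spread. The projected-out component cannot be
ignored, but the gap lets us weight it by $1/\gamma$.

Several ingredients have precedents. Our integration by parts is the device behind the van
Trees inequality~\cite{GL95}. The matrix martingale argument follows~\cite{AW02,Tro11}. That
a uniform sample controls the rows left out of it is an idea from~\cite{CLMMPS15}. For
cardinality sketches, Cohen, Singhal and Stemmer~\cite{CSS25} pass the quadratic barrier
when each key occurs in few queries. Our detector enforces a spectral analogue of that
condition without restricting the adversary. Our first attack adapts the correlation attacks
of~\cite{ACS25,CS26} to large gaps. The second starts from the observation of~\cite{HW13}
that a correct answer must correlate with the length of a Gaussian query. Its multiplicative
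update and log-determinant potential are what give the cubic bound.

\subsection*{Notation}
The rows of $A$ are $x_1,\dots,x_m$, written as column vectors. The sketch is
$\Psi\in\R^{s\times n}$, the transpose of the matrix in~\cite{Tir25}. We write $\|\cdot\|$
for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and
nuclear norms. Logarithms are natural. Put
\[
\Gamma=1+\gamma\ge2,\qquad \ell=\lceil\log m\rceil,\qquad
\mom{Y}=(\E\,Y^{2\ell})^{1/(2\ell)}\quad\text{for a random variable }Y\ge0 .
\]
The letters $c,C$ denote positive absolute constants. A tilde on $O$, $\Omega$ or $\Theta$
hides factors polylogarithmic in $m$, $s$ and $\gamma$.

\section{Preliminaries}

A \emph{detector of dimension $s$} is a random matrix $\Psi\in\R^{s\times n}$ together with a
decision rule. In round $t$ the rule flags or keeps $x_t$ using only $\Psi$, the sketches
$\Psi x_1,\dots,\Psi x_t$, and its own coins. Its time and memory are unlimited, so running
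median/MAD thresholds are a special case. The \emph{adversary} knows the design of the
detector but not $\Psi$ or the coins. It chooses $x_t\in\R^n$ after seeing the first $t-1$
decisions. The detector \emph{errs} in round $t$ if
\[
\|x_t\|\le1\text{ and $x_t$ is flagged},\qquad\text{or}\qquad
\|x_t\|\ge\Gamma\text{ and $x_t$ is kept}.
\]
Rows with $1<\|x_t\|<\Gamma$ are allowed, and either decision on them is correct. These rows
are what makes feedback useful. Without them the adversary could predict every decision up
to the first error, and the Johnson--Lindenstrauss lemma would apply.

\paragraph{Random Projection $\Psi$.}
As in~\cite{Tir25,HW13,CS26}, one matrix is applied to all rows. This models fixed
measurement hardware, or sketches that must be added and compared. Our upper bound uses
independent $\mathcal N(0,1/s)$ entries. Our lower bound holds for every distribution of
$\Psi$.

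\paragraph{Standard Facts.}
We use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric matrices.
If $Y\ge0$ and $\E e^Y\le e^{C\ell}$, then $\mom Y=O(\ell)$. For $m$ nonnegative variables,
$\mom{\max_uY_u}\le2\max_u\mom{Y_u}$. If $G$ is an $r\times r$ upper triangular matrix with
independent standard Gaussian entries on and above the diagonal, then
\begin{equation}\label{eq:G}
\Pb\bigl(\|G\|>2\sqrt r+v\bigr)\le e^{-v^2/2}\qquad(v\ge0).
\end{equation}
Indeed, Jensen's inequality bounds $\E\|G\|$ by the expected norm of a full Gaussian matrix,
and Gaussian concentration gives the tail. In Sections~\ref{sec:conc} and~\ref{sec:detect}
we assume that $m$ exceeds a large absolute constant.

\section{Row-Wise Concentration of the Sketch}\label{sec:conc}

\begin{lemma}[Row-Wise Concentration under Feedback]\label{lem:conc}
Let $\Psi$ have independent $\mathcal N(0,1/s)$ entries. Let $H$ be a random transcript that
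determines subspaces $L_1,\dots,L_m\subseteq\R^n$ of dimension at most $d\le m$, and nonzero
vectors $x_t\in L_t$. Put
\[
a=\min_t\ \min_{v\in L_t,\ \|v\|=1}\|\Psi v\| .
\]
Suppose that, given $H$, the matrix $\Psi$ has density proportional to
$\exp(-s\|\Psi\|_F^2/2+\mathcal L_H(\Psi))$, where $\mathcal L_H$ is smooth on $\{a>0\}$.
Let $Z=\nabla\mathcal L_H(\Psi)$. If
\[
s\ge10^5\,\ell d\qquad\text{and}\qquad\mom{a\|Z\|}\le s/1000,
\]
then with probability at least $1-m^{-2}$ we have
$0.9\|x_t\|\le\|\Psi x_t\|\le1.1\|x_t\|$ for all $t$.
\end{lemma}

The hypothesis bounds $a\|Z\|$ and not $\|Z\|$. This is what will let us verify it without
first knowing that the sketch is accurate.

\begin{proof}
Put $M=a\|Z\|/s$. By hypothesis,
\begin{equation}\label{eq:M}
\E(M-0.01)_+\le\E(100M)^{2\ell}\le10^{-2\ell}\le m^{-4}.
\end{equation}

\noindent\textbf{Integration by Parts.}
Let $V_H:\R^{s\times n}\to\R^{s\times n}$ be bounded and Lipschitz, uniformly in $H$, and
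suppose that it vanishes wherever $a$ is below some fixed positive number. Then
\begin{equation}\label{eq:stein}
\E\,\dv V=\E\bigl[s\langle\Psi,V\rangle-\langle Z,V\rangle\bigr].
\end{equation}
To see this, multiply $V$ by a smooth cutoff in $\|\Psi\|_F$, integrate by parts
conditionally on $H$, and average over $H$. The cutoff is then removed by dominated
convergence, since $\|\Psi\|_F$ and $a\|Z\|$ are integrable.

\medskip\noindent\textbf{A Smooth Proxy for $a$.}
Let the columns of $O_t$ be an orthonormal basis of $L_t$. Put $Y_t=\Psi O_t$,
$S_t=Y_t^\top Y_t$, $q=300\ell$, and
\[
W_j=\sum_t\tr S_t^{-j},\qquad U=\sum_tY_tS_t^{-q-1}O_t^\top .
\]
Then
\begin{equation}\label{eq:U}
\nabla W_q=-2qU,\qquad\langle\Psi,U\rangle=W_q,\qquad\|U\|_*\le W_{q+1/2},\qquad
\dv U\ge0.99\,sW_{q+1}.
\end{equation}
The first three statements are immediate, and the last is computed in
Appendix~\ref{app:div}. Each $W_j$ is a sum over at most $m^2$ eigenvalues, the smallest of
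which is $a^2$, and $m^{2/q}\le1.01$. H\"older's inequality and $W_{q+1}\ge a^{-2q-2}$
therefore give
\begin{equation}\label{eq:holder}
W_q\le1.01\,a^2W_{q+1},\qquad W_{q+1/2}\le1.01\,aW_{q+1},\qquad
\frac1{1.01}\le\frac{W_{q+1}}{W_q^{1+1/q}}\le1 .
\end{equation}

\noindent\textbf{No Row Is Contracted.}
Let $\varphi\ge0$ be Lipschitz, nonincreasing and eventually zero, and take
$V=\varphi(W_q)U$. Then $\dv V=\varphi\dv U-2q\varphi'\|U\|_F^2\ge\varphi\dv U$. By
\eqref{eq:stein}--\eqref{eq:holder},
\[
\E\bigl[\varphi(W_q)W_{q+1}\,(0.99-1.01a^2-1.01M)\bigr]\le0 .
\]
Put $w_0=0.9^{-2q}$ and $\omega=W_{q+1}/\max\{W_q,w_0\}^{1+1/q}$. Then $\omega\le1$, and
when $a>0.97$,
\[
\omega a^2\le m^2(0.9/0.97)^{2q}\le m^{-4}.
\]
Take $\varphi(w)=(\max\{w,w_0\}^{-1-1/q}-\epsilon)_+$ and let $\epsilon\downarrow0$.
Dominated convergence and \eqref{eq:M} give
\[
\E\bigl[\omega\,(0.97-1.01a^2)\bigr]\le1.01\,m^{-4}.
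\]
The integrand is nonnegative when $a\le0.97$ and is at least $-1.01m^{-4}$ otherwise. On the
event $\mathcal B=\{W_q\ge w_0\}$ we have $a^2\le1.01\cdot0.81$ and $\omega\ge1/1.01$, so the
integrand is at least $0.14$. Hence $\Pb(\mathcal B)\le15m^{-4}$. Outside $\mathcal B$ we
have $a>0.9$.

\medskip\noindent\textbf{No Row Is Expanded.}
Fix $t$, and put $v=x_t/\|x_t\|$ and $\rho=\|\Psi v\|$. Let $\chi$ equal $1$ on $[0,w_0]$,
equal $0$ on $[2w_0,\infty)$, and be linear in between. Let
$h(\rho)=\min\{1,\rho/1.1\}^{2q}$, and take
\[
V=\chi(W_q)\,h(\rho)\,\Psi vv^\top/\rho .
\]
Where $W_q\le2w_0$ we have $\rho\ge a\ge0.89$ and $\|U\|_*\le W_q/a\le2w_0/0.89$. Since
$h'\le2qh/\rho$,
\[
\dv V\le\chi h\,\frac{s-1+2q}{\rho}+5q\,\mathbf 1_{\mathcal B}.
\]
Also $\langle\Psi,V\rangle=\chi h\rho$ and $|\langle Z,V\rangle|\le\chi h\,sM/0.89$. As
$2q\le0.01s$, equations \eqref{eq:M} and \eqref{eq:stein} give
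\[
\E\bigl[\chi h\,(\rho-1.01/\rho-0.012)\bigr]\le\Pb(\mathcal B)+2m^{-4}.
\]
The integrand is nonnegative when $\rho\ge1.05$. Otherwise it is at least
$-(1.05/1.1)^{2q}\ge-m^{-4}$. It is at least $0.16$ when $\rho\ge1.1$ and $\mathcal B$ fails.
Thus $\Pb(\rho\ge1.1,\ \mathcal B^c)=O(m^{-4})$, and a union bound over $t$ completes the
proof.
\end{proof}

\section{Outlier Detection Guarantee}\label{sec:detect}

\begin{algorithm}[H]
\caption{Row-Wise Outlier Detection with a Sampled Span}\label{alg}
\textbf{Input}: the number of rows $m$, the ratio $\Gamma=1+\gamma$, and the parameters in
Table~\ref{tab}.

\medskip
1. \textbf{Random Projection}\\
\quad a. Draw $\Psi\in\R^{s\times n}$ with independent $\mathcal N(0,1/s)$ entries.\\
\quad b. Draw $G$ as in \eqref{eq:G} and put $R=I+\tau G$. Let $R_j$ be its leading
$j\times j$ block.\\
\quad c. Let $E$ be a matrix with $s$ rows and no columns.

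\medskip
2. \textbf{Outlier Detection} (in round $t$, when $E$ has $j$ columns)\\
\quad a. From $y_t=\Psi x_t$ compute $b_t=E^\top y_t$ and $\tilde y_t=y_t-Eb_t$.\\
\quad b. Draw $\xi_t\sim\mathcal N(0,1)$ and put
\[
Q_t=\frac{2}{\Gamma^2}\|R_jb_t\|^2+\frac12\|\tilde y_t\|^2,\qquad
\widehat\rho_t=e^{\sigma\xi_t}\sqrt{Q_t}.
\]
\quad c. Report $\widehat\rho_t$. Flag $x_t$ if and only if $\widehat\rho_t>1$.

\medskip
3. \textbf{Sampling} (at the end of round $t$)\\
\quad a. Draw $\zeta_t\sim\mathrm{Bernoulli}(p)$.\\
\quad b. If $\zeta_t=1$ and $\tilde y_t\ne0$, append $\tilde y_t/\|\tilde y_t\|$ to $E$, or
halt with failure if $j=r$.
\end{algorithm}

\begin{table}[ht]
\centering
\caption{Parameter Guidance}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symbol}&\textbf{Description}&\textbf{Value}\\
\midrule
$p$&Sampling probability&$m^{-2/3}$\\
$r$&Maximum number of stored directions&$\lceil6m^{1/3}\rceil$\\
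$\sigma$&Noise in each answer&$1/(30\sqrt\ell)$\\
$\tau$&One-time noise on the stored span&$1/(30\sqrt r)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Implementation Notes}
Apart from forming $\Psi x_t$, the detector uses $O(sr)$ operations per row and stores
$O(sr)$ numbers. The matrix $R$ is drawn only once. Without it, repeated queries in the
stored span would measure the geometry of $\Psi$ on that span ever more precisely. With it,
they measure only a perturbed copy, which we can afford to reveal in full.

\subsection{The Likelihood of the Transcript}
Condition on the adversary's coins, so that it is deterministic. It may see every
$\widehat\rho_t$. Zero rows are answered exactly and change nothing, so assume that
$x_t\ne0$.

At any time, let $X$ have as its columns the rows $x_u$ that caused an append. Then
$\Psi X=ET$, where $T$ is upper triangular with positive diagonal. Put
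\[
K=R_jT,\qquad F=XT^{-1},\qquad\text{so that}\quad\Psi F=E .
\]
The transcript $H$ records every $\widehat\rho_t$, every $\zeta_t$, and each new column of
$K$. Let $L_t$ be the span of $x_t$ and the columns of $X$ at the start of round $t$. Then
$\dim L_t\le r+1$. Let $a_t$ be the minimum of $\|\Psi v\|$ over unit vectors in
$L_1\cup\dots\cup L_t$, and let $a$ be its final value. If the algorithm halts, we repeat the
last $L_t$ and $x_t$, and omit the later rounds from all sums. A quantity indexed by $t$ is
\emph{predictable} if it is determined by $\Psi$, $R$ and $(\xi_u,\zeta_u)_{u<t}$.

\begin{lemma}[Gradient of the Log-Likelihood]\label{lem:score}
Let $s>r$. The conditional density of $\Psi$ given $H$ has the form required in
Lemma~\ref{lem:conc}, with
\begin{equation}\label{eq:Z}
Z=\frac1\sigma\sum_t\xi_t\kappa_t\,e_tf_t^\top+\frac1\sigma\sum_t\xi_tC_t+Z_0 .
\end{equation}
Here $e_t=\tilde y_t/\|\tilde y_t\|$, and $f_t\in L_t$ satisfies $\Psi f_t=e_t$; both are zero
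if $\tilde y_t=0$. The number $\kappa_t\in[0,1]$ and the matrix $C_t$ are predictable. The
row and column spaces of $C_t$ lie in $L_t$ and $\Psi L_t$, and
\[
\|C_t\|\le\frac{2\|R\|}{\Gamma a_t},\qquad
a\|Z_0\|\le C\ell\Bigl(\frac{\|R\|\,\|G\|}{\tau}+r\Bigr).
\]
\end{lemma}

\begin{proof}
We build the density round by round. Suppose that $\Psi$ has a density given the transcript
before round $t$. That transcript determines $L_t$, so $\Psi$ is almost surely injective on
$L_t$. In particular $\tilde y_t=0$ if and only if $x_t$ lies in the column span of $X$.
Hence the transcript determines $X$ and the rounds in which appends occur.

Now hold the transcript fixed and regard the other quantities as functions of $\Psi$. Then
$T=T(\Psi)$, $R_j=KT^{-1}$, and
\begin{equation}\label{eq:Q}
Q_t(\Psi)=\frac2{\Gamma^2}\|K\beta_t\|^2+\frac12\|\Psi(x_t-X\beta_t)\|^2,\qquad
\beta_t=(\Psi X)^+\Psi x_t ,
\end{equation}
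with $X$ and $K$ taken at the start of round $t$. Given $\Psi$ and the past,
$\log\widehat\rho_t$ has law $\mathcal N(\frac12\log Q_t,\sigma^2)$, and the law of $\zeta_t$
does not involve $\Psi$. When the $i$th column of $K$ is recorded, it equals $T_{ii}$ times
the $i$th column of $R$, plus a function of $\Psi$ and the past. That column of $R$ has $i$
Gaussian entries and has not been used before. Multiplying the conditional densities gives,
up to an additive constant,
\begin{equation}\label{eq:lik}
\mathcal L_H(\Psi)=-\sum_t\frac{(\log\widehat\rho_t-\frac12\log Q_t)^2}{2\sigma^2}
-\frac{\|KT^{-1}-I\|_F^2}{2\tau^2}-\sum_ii\log T_{ii},
\end{equation}
where the last two terms use the final $K$ and $T$. Almost surely $K$ is invertible. Then
$Q_t>0$ on $\{a>0\}$, and \eqref{eq:lik} is smooth there.

The gradient of the first sum is $\sigma^{-1}\sum_t\xi_t\nabla Q_t/(2Q_t)$. Put
$\tilde x_t=x_t-X\beta_t$, so that $\Psi\tilde x_t=\tilde y_t$, and put
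$w_t=R_j^\top R_jb_t$. Appendix~\ref{app:grad} shows that
\begin{equation}\label{eq:gradQ}
\frac{\nabla Q_t}{2Q_t}=\frac{\tilde y_t\tilde x_t^\top}{2Q_t}
+\frac{2}{\Gamma^2Q_t}\Bigl(\tilde y_t(Fw_t)^\top+(Ew_t)\tilde x_t^\top\Bigr).
\end{equation}
The first term is $\kappa_te_tf_t^\top$ with $\kappa_t=\|\tilde y_t\|^2/(2Q_t)\le1$. Call the
second term $C_t$. We have $\|F\|\le1/a_t$ and $\|\tilde x_t\|\le\|\tilde y_t\|/a_t$, while
$Q_t\ge2\|R_jb_t\|\|\tilde y_t\|/\Gamma$ by the AM--GM inequality. This gives the bound on
$\|C_t\|$. Let $Z_0$ be the gradient of the last two terms of \eqref{eq:lik}. It is bounded
in Appendix~\ref{app:Z0}.
\end{proof}

\subsection{Sampling Spreads the Gradient}

\begin{lemma}[Operator Norm Bound]\label{lem:spread}
Let $s>r$. Against every adversary,
\[
\mom{a\|Z\|}\le C\bigl(\ell\sqrt m/\Gamma+\ell^{3/2}m^{1/3}\bigr).
\]
\end{lemma}

\begin{proof}
\textbf{Splitting by Scale.}
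The sequence $a_t$ is predictable and nonincreasing. For each $u$ put
$I_u=\{t\ge u:a_t\ge a_u/2\}$. Let $u_1=1$, and let $u_{i+1}$ be the first round after
$I_{u_i}$. The intervals $I_{u_i}$ partition the rounds, and $\sum_i1/a_{u_i}\le2/a$. Hence,
for any matrices $J_t$,
\begin{equation}\label{eq:blocks}
a\Bigl\|\sum_t\xi_tJ_t\Bigr\|\le4\max_u\Bigl\|\frac{a_u}{2}\sum_{t\in I_u}\xi_tJ_t\Bigr\| .
\end{equation}
It therefore suffices to bound the right side for each fixed $u$. Express all matrices in the
Gram--Schmidt bases of the sequences $(x_t)$ and $(y_t)$. This preserves norms and
predictability, so we may treat the summands as $m\times m$ matrices.

\medskip\noindent\textbf{The Residual Term.}
Put $f_t'=\frac{a_u}2\mathbf 1_{t\in I_u}f_t$, so that $\|f'_t\|\le1$, and let
\[
D_t=\kappa_t\begin{pmatrix}0&e_tf_t'^\top\\ f'_te_t^\top&0\end{pmatrix},\qquad\text{so that}\qquad
D_t^2\preceq\begin{pmatrix}e_te_t^\top&0\\0&f'_tf_t'^\top\end{pmatrix}\preceq I .
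\]
We claim that
\begin{equation}\label{eq:orth}
\sum_t\zeta_tD_t^2\preceq I .
\end{equation}
Let $\mathcal S$ be the set of $t\in I_u$ with $\zeta_t=1$ and $e_t\ne0$. Only these rounds
contribute. The vectors $(e_t)_{t\in\mathcal S}$ are orthonormal by construction, which
handles the upper block. For the lower block, let $t^*=\max\mathcal S$. Any combination
$v=\sum_{t\in\mathcal S}\lambda_tf'_t$ lies in $L_{t^*}$ and satisfies
$\|\Psi v\|=\frac{a_u}2\|\lambda\|$. Since $a_{t^*}\ge a_u/2$, we get $\|v\|\le\|\lambda\|$.
This proves \eqref{eq:orth}.

Now let $X_t=\sqrt p\,\xi_tD_t-\zeta_tD_t^2$. Its two terms commute, and $\xi_t$ and
$\zeta_t$ are independent of each other and of the past. Conditionally on $\Psi$, $R$ and the
earlier rounds,
\[
\E\,e^{X_t}=e^{pD_t^2/2}\bigl((1-p)I+pe^{-D_t^2}\bigr)
\preceq\exp\bigl(\tfrac p2D_t^2-p(1-e^{-1})D_t^2\bigr)\preceq I .
\]
Applying Golden--Thompson once per round gives $\E\tr\exp(\sum_tX_t)\le2m$. By
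\eqref{eq:orth}, $\sqrt p\,\lambda_{\max}(\sum_t\xi_tD_t)\le\lambda_{\max}(\sum_tX_t)+1$.
Therefore
\[
\E\exp\Bigl(\sqrt p\,\Bigl\|\sum_t\xi_t\kappa_te_tf_t'^\top\Bigr\|\Bigr)\le2em .
\]
By \eqref{eq:blocks} and the standard facts, the first sum in \eqref{eq:Z} contributes
$O(\ell/(\sigma\sqrt p))=O(\ell^{3/2}m^{1/3})$ to $\mom{a\|Z\|}$.

\medskip\noindent\textbf{The Stored-Span Term.}
The predictable matrices $C'_t=\frac{a_u\Gamma}{4\|R\|}\mathbf 1_{t\in I_u}C_t$ have norm at
most $1$. The same symmetric embedding and Golden--Thompson give
\[
\E\Bigl[\exp\Bigl(\lambda\Bigl\|\sum_t\xi_tC'_t\Bigr\|\Bigr)\Bigm|\Psi,R\Bigr]
\le2m\,e^{\lambda^2m/2}.
\]
Take $\lambda=\sqrt{\ell/m}$. Since $\ell\le r$, inequality \eqref{eq:G} gives
$\mom{\|R\|}=O(1)$. So the second sum in \eqref{eq:Z} contributes
$O(\sqrt{m\ell}/(\sigma\Gamma))=O(\ell\sqrt m/\Gamma)$.

Finally, Lemma~\ref{lem:score} and \eqref{eq:G} give
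$\mom{a\|Z_0\|}=O(\ell r)=O(\ell m^{1/3})$.
\end{proof}

\section{Main Theorem: The Optimal Sketch Dimension}

\begin{theorem}[Optimal Dimension under Adaptive Corruption]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $m\ge3$, $n\ge1$
and $\gamma\ge1$.
\begin{enumerate}
\item[(a)] Suppose that
\[
s\ge C\Bigl(\frac{\sqrt m\,\log m}{\gamma}+m^{1/3}\log^{3/2}m\Bigr).
\]
Against every adversary, even one that sees the estimates $\widehat\rho_t$, with probability
at least $1-1/m$ Algorithm~\ref{alg} completes all $m$ rounds and satisfies
\[
\frac{\|x_t\|}{1+\gamma}<\widehat\rho_t\le\|x_t\|\qquad\text{for every nonzero row }x_t .
\]
On this event it makes no error.
\item[(b)] Suppose that $1\le s\le n/2$ and
\[
s\le c\Bigl(\frac{\sqrt m}{\gamma}+\frac{m^{1/3}}{\log(m\gamma)}\Bigr).
\]
There is an adversary, depending only on $m$, $s$ and $\gamma$, against which every detector
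of dimension $s$ errs on at least $m/100$ rows with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\begin{remark}
The identity is an exact sketch of dimension $n$, so the theorem gives the formula in the
abstract. If the adversary supplies only $\alpha m$ of the rows and the rest are fixed, then
(b) applies with $\alpha m$ in place of $m$, because the fixed rows can be regarded as part
of the detector.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), if $m$ is below the absolute constant assumed earlier, run the algorithm with that
constant in place of $m$. This only changes $C$. By Lemmas~\ref{lem:score}
and~\ref{lem:spread}, Lemma~\ref{lem:conc} applies with $d=r+1$. Each of the following events
then fails with probability at most $m^{-2}$:
\begin{itemize}
\item $\|y_t\|/\|x_t\|\in[0.9,1.1]$ for all $t$, by Lemma~\ref{lem:conc};
\item $\|R-I\|\le0.1$, by \eqref{eq:G} with $v=\sqrt r$;
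\item $e^{\sigma\xi_t}\in[0.9,1.1]$ for all $t$, by the Gaussian tail bound;
\item $\sum_t\zeta_t\le r$, by the Chernoff bound and $r\ge6mp$.
\end{itemize}
Suppose that all four hold. The algorithm does not halt. Since $2/\Gamma^2\le1/2$ and
$\|b_t\|^2+\|\tilde y_t\|^2=\|y_t\|^2$,
\[
\frac{\|x_t\|}{\Gamma}<0.9^3\,\frac{\sqrt2}{\Gamma}\,\|x_t\|\le\widehat\rho_t
\le\frac{1.1^3}{\sqrt2}\,\|x_t\|\le\|x_t\| .
\]
For (b), either $s\le2c\sqrt m/\gamma$ or $s\le2c\,m^{1/3}/\log(m\gamma)$. Apply
Lemma~\ref{lem:mean} below in the first case and Lemma~\ref{lem:cov} in the second.
\end{proof}

\begin{corollary}[Robust Low-Rank Approximation]
Let $A=B+N$, where each clean row $i\in S$ has $\|A_{i,:}\|\le1$ and $\|N_{i,:}\|\le\delta$.
Let the other rows be chosen adaptively, and let $z$ of them have norm below $1+\gamma$. Let
$\Pi$ project onto the top $k$ right singular vectors of the retained rows, and let $B_k$ be
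a best rank-$k$ approximation of $B$. On the event in Theorem~\ref{thm:main}(a),
\[
\|B_S-A_S\Pi\|_F\le\|B-B_k\|_F+2\delta\sqrt m+(1+\gamma)\sqrt z .
\]
\end{corollary}

\begin{proof}
The retained matrix $\widehat A$ consists of $A_S$ and at most $z$ rows of norm below
$1+\gamma$. Let $\Pi^*$ project onto the row space of $B_k$. Then
\[
\|A_S(I-\Pi)\|_F\le\|\widehat A(I-\Pi)\|_F\le\|\widehat A(I-\Pi^*)\|_F
\le\|B-B_k\|_F+\delta\sqrt m+(1+\gamma)\sqrt z .
\]
Add $\|B_S-A_S\|_F\le\delta\sqrt m$.
\end{proof}

\section{Matching Attacks}

Both attacks use only the first $d=2s$ coordinates, so we regard $\Psi$ as a matrix in
$\R^{s\times d}$. Its kernel has dimension at least $s$. The notation of
Section~\ref{sec:detect} is not used here.

\subsection{Common Setup}
Put $\nu=1/(10\sqrt d)$. In round $t$ the adversary submits
\[
x_t=\nu u_t+\theta_tz_t,\qquad u_t\sim\mathcal N(0,I_d),
\]
where $z_t$ is specified by the attack. Each round is independently a \emph{small} round
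($\theta_t=0$), a \emph{large} round ($\theta_t=1$), or a \emph{probe} (random $\theta_t$),
with probability $1/3$ each. The adversary updates its state only after probes. Let $b_t=1$
if $x_t$ is flagged and $b_t=0$ otherwise.

Let $\E_t$ and $\Pb_t$ denote conditioning on $\Psi$, all of the detector's coins, and
everything before round $t$. Under this conditioning $b_t=f_t(x_t)$, where $f_t$ depends on
its argument only through the sketch. Put
\[
\phi_t(\theta)=\E_tf_t(\nu u_t+\theta z_t),\qquad
\alpha_t=\phi_t(1)-\phi_t(0),\qquad
\beta_t=\Pb_t\bigl(\|\nu u_t+z_t\|<\Gamma\bigr).
\]

\begin{lemma}[Forcing Errors]\label{lem:force}
Let $m\ge100$ and suppose that $\E\beta_t\le0.02$ for all $t$. Let $\Phi_t\ge0$ be a
potential that changes only after probes. Suppose that, for some $\lambda>0$, its conditional
expected change in a probe is at most $-\lambda(\alpha_t-0.005)$, and that
$\E\Phi_1\le\lambda m/600$. Then the detector errs on at least $m/100$ rows with probability
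at least $0.9$.
\end{lemma}

\begin{proof}
Let $t^*$ be the round of the $\lceil m/100\rceil$th error, or $m$ if there is no such round.
Optional stopping gives
\[
\E\sum_{t\le t^*}\alpha_t\le0.005m+3\,\E\Phi_1/\lambda\le0.01m .
\]
By Markov's inequality, $\Pb(\|\nu u_t\|>1)\le0.01$. Counting small and large rounds, the
conditional probability of an error in round $t$ is at least
\[
\tfrac13\bigl(\phi_t(0)-0.01\bigr)+\tfrac13\bigl(1-\phi_t(1)-\beta_t\bigr)
=\tfrac13\bigl(1-\alpha_t-\beta_t-0.01\bigr).
\]
Summing up to $t^*$ gives $m/100+1\ge\frac13(\E t^*-0.04m)$. Hence
$\E t^*\le0.07m+3\le0.1m$, and so $\Pb(t^*=m)\le0.1$.
\end{proof}

The only short rows counted in this proof are fresh isotropic Gaussians. The lower bound
therefore holds even if the detector is free to flag any short row that depends on its
earlier decisions.

\subsection{Moving the Mean}

\begin{lemma}\label{lem:mean}
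If $m\ge C\gamma^2s^2$, the conclusion of Theorem~\ref{thm:main}(b) holds.
\end{lemma}

\begin{proof}
Before the first round draw $z_1\sim\mathcal N(0,10^4\Gamma^2I_d/s)$. In a probe, draw
$\theta_t$ uniformly from $[0,1]$ and update
\[
z_{t+1}=z_t-\eta(2b_t-1)u_t,\qquad\eta=\nu/(50s).
\]
Let $P$ project onto the row space of $\Psi$, and put $\Phi_t=\|Pz_t\|^2$. Differentiating
the Gaussian density gives
\[
\nu\phi_t'(\theta)=\E_t\bigl[f_t(\nu u_t+\theta z_t)\langle u_t,z_t\rangle\bigr]
=\E_t\bigl[f_t(\nu u_t+\theta z_t)\langle u_t,Pz_t\rangle\bigr],
\]
because $(I-P)u_t$ is independent of the sketch. Integrating over $\theta$, the expected
change of $\Phi_t$ in a probe is at most
$-4\eta\nu\alpha_t+\eta^2s=-4\eta\nu(\alpha_t-0.005)$. Moreover $\E\Phi_1\le10^4\Gamma^2$ and
$\eta\nu=10^{-4}s^{-2}$, so the potential meets the requirements of Lemma~\ref{lem:force}.

To bound $\E\beta_t$, condition on $\Psi$, the detector's coins, all round types, all
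$\theta_i$, the vector $Pz_1$, and all $Pu_i$. This determines every decision. The kernel
components of $z_1$ and of the $u_i$ remain independent centered Gaussians. Hence
$(I-P)(\nu u_t+z_t)$ is a centered isotropic Gaussian in the kernel, with variance at least
$10^4\Gamma^2/s$ per coordinate. Therefore
\[
\E\beta_t\le\Pb(\chi^2_s<10^{-4}s)\le(10^{-4}e)^{s/2}\le0.02 .\qedhere
\]
\end{proof}

\subsection{Moving the Covariance}

\begin{lemma}\label{lem:cov}
If $m\ge Cs^3\log^3(m\gamma)$, the conclusion of Theorem~\ref{thm:main}(b) holds.
\end{lemma}

\begin{proof}
Put
\[
\Lambda=\log\frac{10^5\,\Gamma\sqrt{dm}}{\nu}=O(\log(m\gamma)),\qquad
\eta=\frac1{1000\,\Lambda\,d(d+1)},\qquad\mu=\frac{1000\,d\Lambda}{\nu^2}.
\]
The adversary keeps a precision matrix $K_t$, starting from $K_1=10^{-4}\Gamma^{-2}I$. In
round $t$ it draws a fresh $g\sim\mathcal N(0,I_d)$ and uses $z_t=K_t^{-1/2}g$. In a probe it
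draws $\log\theta_t$ uniformly from $[-\Lambda,0]$ and updates
\[
K_{t+1}=K_t^{1/2}(I+\eta b_t\Delta)K_t^{1/2}+K_1/m,\qquad\Delta=gg^\top-I .
\]
Since $\Delta\succeq-I$ and $\eta\le1/2$, we always have $K_t\succeq K_1/m$.

\medskip\noindent\textbf{Large Rows Stay Large.}
Let $v$ be a unit vector with $\Psi v=0$. Given the past and $\theta_t$, the Gaussian variable
$\langle g,K_t^{1/2}v\rangle$ has covariance $\theta_t\Psi v=0$ with $\Psi x_t$, so it is
independent of $b_t$. Hence $b_t\,v^\top K_t^{1/2}\Delta K_t^{1/2}v$ has conditional mean
zero, and $\E\,v^\top K_tv\le2\cdot10^{-4}\Gamma^{-2}$ for all $t\le m$. Along the top
eigenvector of $K_t^{-1}$, the vector $\nu u_t+z_t$ has variance at least $1/(v^\top K_tv)$.
Thus
\[
\E\beta_t\le\Gamma\,\E\sqrt{v^\top K_tv}\le0.02 .
\]

\noindent\textbf{Correct Answers Lower the Potential.}
Let
\[
\Phi_t=\log\det(I+\mu K_t^{-1})=\log\det(K_t+\mu I)-\log\det K_t\ge0 .
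\]
Adding $K_1/m$ can only lower this function. Work in an eigenbasis of $K_t^{-1}$, with
eigenvalues $\lambda_i$. Use concavity for the first determinant, and
$\log(1+x)\ge x-x^2$ for $x\ge-1/2$ for the second. In a probe this gives
\begin{equation}\label{eq:drift}
\Phi_{t+1}-\Phi_t\le\eta b_t\sum_i\frac{g_i^2-1}{1+\mu\lambda_i}
-\eta b_t(\|g\|^2-d)+\eta^2\|\Delta\|_F^2 .
\end{equation}
We bound the conditional means of the three terms.

For the first, fix $\theta_t=\theta$. The squared correlation of $g_i$ with the $i$th
coordinate of $x_t$ is
$\kappa_i=\theta^2\lambda_i/(\nu^2+\theta^2\lambda_i)\le\lambda_i/\nu^2$. Hence
$\E_t[g_i^2-1\mid x_t]=\kappa_i(\bar x_i^2-1)$, where $\bar x_i$ is that coordinate scaled to
unit variance. As $b_t\in\{0,1\}$ is a function of $x_t$, we get
$\E_t[b_t(g_i^2-1)]\le\lambda_i/\nu^2$. So the first term has mean at most
$\eta d/(\mu\nu^2)=10^{-3}\eta/\Lambda$.

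For the second, differentiating the density of $\theta g$ gives
\[
\theta\phi_t'(\theta)=\E_t\bigl[f_t(\nu u_t+\theta z_t)(\|g\|^2-d)\bigr].
\]
Its average over $\log\theta\in[-\Lambda,0]$ is $(\phi_t(1)-\phi_t(e^{-\Lambda}))/\Lambda$.
Shifting $\mathcal N(0,\nu^2I)$ by a vector $w$ moves it by at most $\|w\|/\nu$ in total
variation, and $\tr K_t^{-1}\le10^4\Gamma^2dm$. Therefore
\[
|\phi_t(e^{-\Lambda})-\phi_t(0)|\le e^{-\Lambda}\sqrt{\tr K_t^{-1}}\big/\nu\le10^{-3}.
\]
So the second term has mean at most $-(\eta/\Lambda)(\alpha_t-10^{-3})$.

The third term has mean $\eta^2d(d+1)=10^{-3}\eta/\Lambda$.

Altogether \eqref{eq:drift} has mean at most $-(\eta/\Lambda)(\alpha_t-0.003)$. Finally,
$\Phi_1=d\log(1+10^4\mu\Gamma^2)=O(d\Lambda)$, so $\Lambda\Phi_1/\eta=O(d^3\Lambda^3)$.
Lemma~\ref{lem:force} applies with $\lambda=\eta/\Lambda$.
\end{proof}

\section{Conclusion and Future Directions}

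\subsection{Summary of Contributions}
Under feedback, sketch-based outlier detection needs a dimension polynomial in the number of
rows, unless the sketch keeps a constant fraction of all $n$ dimensions. A norm gap $\gamma$
divides the required dimension by $\gamma$ until $\gamma$ reaches $m^{1/6}$. Beyond that
point it helps by at most logarithmic factors. The upper bound holds for norm estimation at
all scales, and the lower bound holds already for one-bit decisions at a single scale.

\subsection{Limitations}
\begin{enumerate}
\item \textbf{Logarithmic Factors}: The two bounds differ by powers of $\log m$ and by
$\log\gamma$. We do not treat gaps $\gamma<1$.
\item \textbf{Memory}: The detector stores $O(sr)$ numbers between rows. We do not know the
optimal dimension for detectors that keep no state.
\item \textbf{Precision}: All results are stated for exact real arithmetic.
\end{enumerate}

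\subsection{Extensions to Other Contexts}
Lemma~\ref{lem:conc} does not depend on the form of the detector. It applies to any noisy
smooth statistics of a Gaussian sketch whose accumulated gradient can be bounded in operator
norm. Adaptive regression and distance queries are natural next cases. Extending it to sparse
projections would require a substitute for Gaussian integration by parts.

\appendix
\section{Detailed Derivations}

\subsection{The Divergence in \eqref{eq:U}}\label{app:div}
Since $O_t$ has orthonormal columns, the divergence of the $t$th summand of $U$ equals that
of the map $Y\mapsto YS^{-j}$ at $Y=Y_t$, where $S=Y^\top Y$ and $j=q+1$. The derivative of
this map in the direction $\dot Y$ is
\[
\dot YS^{-j}-\sum_{i=1}^jYS^{-i}\bigl(\dot Y^\top Y+Y^\top\dot Y\bigr)S^{-(j+1-i)} .
\]
The linear map $\dot Y\mapsto M_1\dot YM_2$ has trace $\tr M_1\tr M_2$, and
$\dot Y\mapsto M_1\dot Y^\top M_2$ has trace $\tr(M_1^\top M_2)$. So the divergence is
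\[
(s-j)\tr S^{-j}-\sum_{i=1}^j\tr S^{-(i-1)}\,\tr S^{-(j+1-i)} .
\]
By H\"older's inequality each product in the sum is at most $d\tr S^{-j}$. Since
$j(d+1)\le602\,\ell d\le0.01s$, the divergence is at least $0.99s\tr S^{-j}$.

\subsection{The Gradient in \eqref{eq:gradQ}}\label{app:grad}
Drop the index $t$, and let a dot denote the derivative in the direction $\dot\Psi$, with the
transcript fixed. The vector $\beta$ minimizes $\|\Psi(x-X\beta)\|^2$. So the gradient of
$\frac12\|\tilde y\|^2$ can be computed with $\beta$ held fixed, and it equals
$\tilde y\tilde x^\top$. Differentiating the normal equations
$(\Psi X)^\top\Psi(x-X\beta)=0$ gives
\[
T^\top T\dot\beta=X^\top\dot\Psi^\top\tilde y+(\Psi X)^\top\dot\Psi\tilde x,\qquad
\text{that is,}\qquad T\dot\beta=F^\top\dot\Psi^\top\tilde y+E^\top\dot\Psi\tilde x .
\]
We have $K=R_jT$ and $T\beta=b$. Hence the derivative of $\|K\beta\|^2$ is
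$2\langle w,T\dot\beta\rangle$, and its gradient is
$2\tilde y(Fw)^\top+2(Ew)\tilde x^\top$. Substituting in \eqref{eq:Q} proves
\eqref{eq:gradQ}.

\subsection{The Bound on $Z_0$}\label{app:Z0}
Let $j$ be the final number of stored directions, and put $\Omega=\dot TT^{-1}$, which is
upper triangular. The derivative of $R_j=KT^{-1}$ is $-R_j\Omega$, and that of $\log T_{ii}$
is $\Omega_{ii}$. So the last two terms of \eqref{eq:lik} have derivative
$\langle\Xi,\Omega\rangle$, where
\[
\Xi=\tau^{-2}R_j^\top(R_j-I)-\operatorname{diag}(1,\dots,j),\qquad
\|\Xi\|\le\|R\|\|G\|/\tau+r .
\]
Differentiating $T^\top T=X^\top\Psi^\top\Psi X$ gives
$\Omega+\Omega^\top=E^\top\dot\Psi F+F^\top\dot\Psi^\top E$. Let $\mathcal T$ keep the entries
above the diagonal, halve the diagonal, and delete the rest. Then
$\Omega=\mathcal T(\Omega+\Omega^\top)$ and $\mathcal T$ is self-adjoint, so
\[
Z_0=E\bigl(\mathcal T(\Xi)+\mathcal T(\Xi)^\top\bigr)F^\top .
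\]
Repeated bisection writes the strictly upper triangular part of $\Xi$ as a sum of
$\lceil\log_2r\rceil$ matrices. Each consists of submatrices of $\Xi$ on disjoint sets of rows
and disjoint sets of columns, and so has norm at most $\|\Xi\|$. Hence
$\|\mathcal T(\Xi)\|\le C\ell\|\Xi\|$. Since $\|E\|\le1$ and $\|F\|\le1/a$, the bound in
Lemma~\ref{lem:score} follows.

\begin{thebibliography}{99}

\bibitem{AW02} R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Transactions on Information Theory}, 48(3), 2002.

\bibitem{ACS25} S.~Ahmadian, E.~Cohen, and U.~Stemmer.
The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm
estimation. 2025.

\bibitem{BJWY20} O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev.
A framework for adversarially robust streaming algorithms. In \emph{PODS}, 2020.

\bibitem{CN20} Y.~Cherapanamjeri and J.~Nelson.
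On adaptive distance estimation. In \emph{NeurIPS}, 2020.

\bibitem{CSS25} E.~Cohen, M.~Singhal, and U.~Stemmer.
Breaking the quadratic barrier: Robust cardinality sketches for adaptive queries.
In \emph{ICML}, 2025.

\bibitem{CS26} E.~Cohen and U.~Stemmer.
No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches.
arXiv:2610.25008, 2026.

\bibitem{CLMMPS15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{GL95} R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1, 1995.

\bibitem{GLWYZ25} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou.
Lifting linear sketches: Optimal lower bounds and adversarial robustness.
In \emph{STOC}, 2025.

\bibitem{HW13} M.~Hardt and D.~P. Woodruff.
How robust are linear sketches to adaptive inputs? In \emph{STOC}, 2013.

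\bibitem{HKMMS20} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer.
Adversarially robust streaming algorithms via differential privacy. In \emph{NeurIPS}, 2020.

\bibitem{Tir25} A.~Tiruvan.
Robust randomized low-rank approximation with row-wise outlier detection.
arXiv:2504.02432, 2025.

\bibitem{Tro11} J.~A. Tropp.
Freedman's inequality for matrix martingales.
\emph{Electronic Communications in Probability}, 16, 2011.

\bibitem{WZ26} D.~P. Woodruff and S.~Zhou.
The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432, 2026.

\end{thebibliography}
\end{document}
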